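# Optimal reconstruction of a high-dimensional low-rank matrix by sequential screening

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the recovery of a low-rank signal matrix when the noise has independent columns whose entries may be arbitrarily dependent. We first show that the usual singular value shrinkers, including the noise-reduction (NR) estimator, can fail completely in this setting. We then propose an estimator that screens the columns one at a time and needs only an upper bound on the rank. For every dimension and sample size, its loss matches that of the ideal linear filter and is no larger than that of the best singular value shrinker chosen in hindsight. The remainder depends on the noise only through its covariance matrix and the fluctuation of its norm, and contains no logarithm. This lowers the loss in the main theorem of Yata and Aoshima (2016) and removes most of its conditions. Finally, we show that for fixed rank neither the leading term nor the order of the remainder can be improved.

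**MSC subject classifications:** Primary 62H25; secondary 62C20, 60B20.

**Keywords and phrases:** Barrier method, HDLSS, noise-reduction methodology, oracle inequality, singular value shrinkage.

## 1. Introduction

This paper concerns the recovery of a deterministic $d\times n$ signal matrix $A=[a_1,\dots,a_n]$ from
$$X=\sqrt n\,A+W. \tag{1.1}$$
We are given an integer $r\ge1$ with $\operatorname{rank}(A)\le r<n$. The columns $w_1,\dots,w_n$ of $W$ are i.i.d. with mean zero and unknown covariance matrix $\Sigma_W\neq 0$. Nothing is assumed about the dependence within a column. The loss of an estimate $\widehat A$ is $L(\widehat A|A)=\|\widehat A-A\|_F^2$.

Let $\lambda_{1(A)}\ge\dots\ge\lambda_{r(A)}\ge0$ be the largest eigenvalues of $A^TA$, and let $\lambda_{1(W)}$ be the largest eigenvalue of $\Sigma_W$. Put
$$\tau=\operatorname{tr}(\Sigma_W),\qquad \psi=\tau/n,\qquad \eta_j=\|w_j\|^2-\tau,\qquad s^2=E(\eta_1^2)/n .$$

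Yata and Aoshima [17] analyzed (1.1) as $d\to\infty$, with $n$ fixed or divergent, and showed that their NR estimator improves on conventional PCA. They gave a cross-data-matrix variant in [18]. For white noise and $n/d\to c>0$, Shabalin and Nobel [13] and Gavish and Donoho [8] found the optimal singular value shrinker. Nadakuditi [11] and Su and Wu [15] gave data-driven versions for invariant and separable noise in the same regime. Feldman [7] treated extreme aspect ratios with i.i.d. entries. Non-Gaussian, heavy-tailed and heteroscedastic noise with independent entries was studied by Montanari et al. [10], Ding et al. [5] and Bao et al. [1]. The analyses in [1, 5, 7, 8, 10, 11, 13, 15] rely on independence of the entries (possibly after a linear transformation) or on invariance. In [17], conditions on mixed fourth moments and on $\operatorname{tr}(\Sigma_W^2)$ take their place.

We dispense with these assumptions. When $s<\infty$, define
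$$R_A=\sum_{i=1}^r\frac{\lambda_{i(A)}\psi}{\lambda_{i(A)}+\psi},\qquad \rho_W=\lambda_{1(W)}+\frac{s^2}{\psi+s}.$$
We construct an estimator $\check A$ such that, for fixed $r$,
$$L(\check A|A)=R_A+O_p\{(R_A\rho_W/n)^{1/2}+\rho_W\} \tag{1.2}$$
uniformly in $d$, $n$, $A$ and the noise distribution. The singular values of $A$ may be tied or of very different sizes, and its singular vectors may be concentrated on a few columns. The expression $R_A$ is familiar from the Gaussian theory of Efron and Morris [6]. What is new is that it is attainable in this generality, with a remainder of optimal order.

Section 2 recalls the theorem of [17] and introduces two benchmarks. Section 3 shows why the usual shrinkers cannot attain (1.2). Section 4 gives the estimator and the main theorem, and Section 5 gives lower bounds. Proofs are in the appendices.

Throughout, $C$ is an absolute constant that may change from line to line, $\|\cdot\|$ is the Euclidean or operator norm, and $\preceq$ is the semidefinite order. Functions such as $|x|$ and $x_+=\max(x,0)$ act on symmetric matrices through their eigenvalues.

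## 2. The NR estimator and two benchmarks

Let $X/\sqrt n=\sum_i\hat\lambda_i^{1/2}\hat u_i\hat v_i^T$ be a singular value decomposition, with $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$. The NR estimator is
$$\widetilde A_r=\sum_{i=1}^r\Big(\hat\lambda_i-\frac{\sum_{l>r}\hat\lambda_l}{n-r}\Big)^{1/2}\hat u_i\hat v_i^T .$$
It is assumed in [17] that $\operatorname{rank}(A)=r$ is fixed, that $\liminf\lambda_{i(A)}/\lambda_{i+1(A)}>1$ for $i<r$, and that the standardized principal components $\xi_1,\dots,\xi_d$ of $w_1$ have uniformly bounded fourth moments. The power spiked model is also assumed: $\operatorname{tr}(\Sigma_W^k)=o(\lambda_{r(A)}^k)$ for some fixed $k$. This implies
$$\lambda_{1(W)}=o(\lambda_{r(A)}). \tag{2.1}$$
With $\lambda_{a(W)}$ denoting the eigenvalues of $\Sigma_W$, the further conditions of [17] are:

**(C-i)** $s=o(\lambda_{r(A)})$;

**(C-ii)** $\sum_{a\ne b,\,c\ne e}\lambda_{a(W)}\lambda_{b(W)}\lambda_{c(W)}\lambda_{e(W)}\{E(\xi_a\xi_b\xi_c\xi_e)\}^2=o(n^2\lambda_{r(A)}^4)$;

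**(C-iii)** $\operatorname{tr}(\Sigma_W^2)^2=o(n\lambda_{r(A)}^4)$.

Let $\kappa_i=\psi/\lambda_{i(A)}$ and $\delta_i=u_{i(A)}^TWv_{i(A)}/(n\lambda_{i(A)})^{1/2}$, where $u_{i(A)}$ and $v_{i(A)}$ are the singular vectors of $A$.

**Theorem 2.1** ([17, Theorem 4.2])**.** *In the above setting, assume (C-i). Unless $\operatorname{tr}(\Sigma_W^2)=o(\lambda_{r(A)}^2)$, assume also (C-ii) and (C-iii). Then, as $d\to\infty$, $\delta_i=o_p(1)$ and*
$$L(\widetilde A_r|A)=2\sum_{i=1}^r\lambda_{i(A)}(1+\delta_i)\Big(1-\frac{1+\delta_i}{(1+\kappa_i+2\delta_i)^{1/2}}\Big)+o_p(\lambda_{r(A)}).$$

We compare our estimator with two procedures that use the unknown signal. The first is the best singular value shrinker in hindsight, whose loss is
$$L_{SV}=\min_{c_1,c_2,\dots}L\Big(\sum_ic_i\hat u_i\hat v_i^T\,\Big|\,A\Big).$$
For every realization, $L_{SV}$ is at most the loss of PCA, of $\widetilde A_r$, and of the shrinkers in [8, 11, 13, 15]. The second is the ideal linear filter:
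$$B_0=A^TA(A^TA+\psi I)^{-1},\qquad L_0=L(XB_0/\sqrt n\,|A).$$

**Proposition 2.1.** *The matrix $B_0$ minimizes $E\,L(XB/\sqrt n\,|A)$ over deterministic $B$, and $E(L_0)=R_A$. If $s<\infty$, then*
$$E|L_0-R_A|\le C\{(R_A\rho_W/n)^{1/2}+r\rho_W\}.$$

## 3. Reconstruction of the signal matrix by singular value shrinkage

Without (C-ii) and (C-iii), dependence within columns can create many spurious singular values above those of the signal. The following example adapts the coordinate distribution, a standard obstruction in covariance estimation.

Fix an integer $k\ge1$. Let $d\to\infty$ through powers of two, and let $n=\lfloor d^{1-1/(2k+4)}\rfloor$. Let $w_j$ be a uniformly chosen column of a Hadamard matrix of order $d$, multiplied by a random sign. Let $A$ be any rank-one matrix with $\lambda_{1(A)}=k\psi$. The noise entries are $\pm1$, $\Sigma_W=I$ and $s=0$. Thus the standing assumptions of [17] and (C-i) hold.

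**Proposition 3.1.** *In this example, let $\widehat A=\sum_ic_i\hat u_i\hat v_i^T$, where the random coefficients either satisfy $|c_1|\ge|c_2|\ge\cdots$ or vanish beyond a fixed index. Then*
$$L(\widehat A|A)\ge\lambda_{1(A)}\{1-o_p(1)\}.$$

Such estimators are asymptotically no better than the zero matrix. In contrast, (1.2) gives $L(\check A|A)/\lambda_{1(A)}\to1/(k+1)$ in probability, and $k$ is arbitrary.

## 4. Reconstruction of the signal matrix by sequential screening

### 4.1. Screening of the columns

Permute the columns of $X$ uniformly at random. We keep the same notation for the permuted matrices, and undo the permutation at the end. Let $\hat\tau$ be the smallest eigenvalue of the Gram matrix of the first $r+1$ columns. This is the NR estimate of $\tau$ based on those columns.

Fix a scale $\Delta>0$ and put
$$K=(X^TX-\hat\tau I)/\Delta,\qquad \omega=n^{-1/3},\qquad z_j=3+j/n .$$
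For an index set $S$, let $\Pi_S$ be the spectral projection of $K_{SS}$ for the interval $(6,\infty)$. Let $F_S=f(K_{SS})$, where $f(x)=1/(x+7)$ for $x>6$ and $f(x)=0$ otherwise.

Start with $S=\{1,\dots,r+1\}$. For $j=r+2,\dots,n$ in turn, compute
$$\hat q=K_{jj}-K_{jS}F_SK_{Sj},\qquad a=2000(\hat q_++\omega),\qquad k_\circ=(I-\Pi_S)K_{Sj},$$
and add $j$ to $S$ if and only if
$$k_\circ^T\{(z_jI-|K_{SS}|)_++aI\}^{-1}k_\circ\le1/16. \tag{4.1}$$
With the final set $S$, define the $n\times n$ positive semidefinite matrix
$$\widehat G_\Delta=\Delta\,K_{\cdot S}F_SK_{S\cdot}. \tag{4.2}$$

The quantity $\hat q$ measures the excess squared length of column $j$ that the spikes found so far do not explain. Rule (4.1) lets the column push the remaining spectrum past $\pm z_j$ only as far as this excess justifies. Formula (4.2) is a Nyström extension [16] to all columns, including the rejected ones.

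Let $U$ be the matrix of left singular vectors of $A$ for its nonzero singular values. Put $G=X^TUU^TX$, with $G=0$ if $A=0$. Define
$$\epsilon(\Delta)=\frac{n\lambda_{1(W)}(\tau+\Delta)}{\Delta^2}+nE\min\Big(\frac{|\eta_1|}{\Delta},\frac{\eta_1^2}{\Delta^2}\Big).$$
This is finite under second moments alone, and $\epsilon(2\Delta)\le\epsilon(\Delta)/2$.

**Theorem 4.1.** *For every $\Delta>0$, with probability at least $1-Cr^2\epsilon(\Delta)$,*
$$|\hat\tau-\tau|\le\Delta/4,\qquad \operatorname{rank}(\widehat G_\Delta)\le r,\qquad \|\widehat G_\Delta-G\|\le3000\Delta .$$

**Remark 4.1.** The proof builds on the barrier method of Batson et al. [2], which Srivastava and Vershynin [14] applied to random vectors. Charikar et al. [3] used it to show that a large subsample has bounded covariance under second moments. See also Rebrova and Vershynin [12] for regularization with independent entries. In our problem the matrix to be controlled is the unobserved noise, and the screening must spare an arbitrary signal. The allowance $a$, a quadratic term in the potential, and Lemma A.3 are introduced for this purpose.

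### 4.2. Choice of the scale $\Delta$

With $t=\hat\tau+\Delta$, define the filter
$$\widehat B_\Delta=(X^TX+tI)^{-1}\{\widehat G_\Delta+t\widehat G_\Delta(\widehat G_\Delta+tI)^{-1}\}.$$
It vanishes when $\Delta\ge\|X\|_F^2$. We choose $\Delta$ by Lepski's method [9]. Write $\|D\|_X^2=\|XD\|_F^2+\hat\tau\|D\|_F^2$, and let $\hat\Delta$ be the largest $\Delta\in2^{\mathbb Z}$ such that
$$\|\widehat B_\Delta-\widehat B_{\Delta/2}\|_X>20000\,\sqrt r\,\Delta/(\hat\tau+\Delta)^{1/2}. \tag{4.3}$$
Our estimator is
$$\check A=X\widehat B_{\hat\Delta}/\sqrt n .$$
If no $\Delta$ satisfies (4.3), put $\hat\Delta=0$ and let $\check A$ be the limit of the Cauchy sequence $X\widehat B_\Delta/\sqrt n$ as $\Delta\downarrow0$ in $2^{\mathbb Z}$.

### 4.3. Loss of the reconstruction

The following is our main result. It assumes only the model (1.1).

**Theorem 4.2.** *For every $\Delta>0$, with probability at least $1-Cr^2\epsilon(\Delta)$,*
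$$|L(\check A|A)-L_0|\le\varepsilon\qquad\text{and}\qquad L(\check A|A)\le L_{SV}+\varepsilon, \tag{4.4}$$
*where $\varepsilon=Cr\Delta^2/\{n(\tau+\Delta)\}$. In particular, if $s<\infty$ and $0<\alpha<1$, then (4.4) holds with probability at least $1-\alpha$ for*
$$\varepsilon=Cr^3\rho_W/\alpha .$$

**Corollary 4.1.** *Let $r$ be fixed and $s<\infty$. Then (1.2) holds. If moreover (2.1) and (C-i) hold as $d\to\infty$, with $n$ fixed or divergent, then*
$$L(\check A|A)=\{1+o_p(1)\}\sum_{i=1}^r\frac{\lambda_{i(A)}\kappa_i}{1+\kappa_i}+o_p(\lambda_{r(A)})$$
*and $L(\check A|A)\le L_{SV}+o_p(\lambda_{r(A)})\le L(\widetilde A_r|A)+o_p(\lambda_{r(A)})$.*

Corollary 4.1 does not need (C-ii), (C-iii), distinct singular values, or uniformly bounded fourth moments. It also replaces the power spiked model by its consequence (2.1).

Where Theorem 2.1 applies and the $\kappa_i$ stay away from $0$ and $\infty$, the gain is of first order:
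$$L(\widetilde A_r|A)-L(\check A|A)=\sum_{i=1}^r\lambda_{i(A)}\{1-(1+\kappa_i)^{-1/2}\}^2+o_p(\lambda_{r(A)}).$$
The ratio of the two leading terms tends to $2$ as the $\kappa_i$ increase.

**Remark 4.2.** Each value of $\Delta$ requires at most $n$ eigendecompositions. When $\hat\tau>0$, the downward search in (4.3) may be stopped at the first $\Delta\le\hat\tau/(2\sqrt d)$ without affecting Theorem 4.2. This is checked at the end of its proof.

**Remark 4.3.** The numerical constants are chosen for the proof, and we do not claim that the power $r^3$ is optimal. For Gaussian noise, $\rho_W\le3\lambda_{1(W)}$. If the noise is also white and $n\asymp d$, then $\rho_W\asymp\psi$, and [8, 13] give finer information than (1.2).

## 5. Optimality of the reconstruction

Estimators in this section may be randomized and may depend on the parameters fixed in the statements. We first consider the leading term.

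**Proposition 5.1.** *Fix $n>r$, $\tau>0$ and $\lambda_{1(A)},\dots,\lambda_{r(A)}$. For all sufficiently large $d$ and every estimator $\widehat A$, there are a signal and a noise distribution with these parameters, with $s=0$ and $\lambda_{1(W)}\le2\tau/d$, such that*
$$\Pr\{L(\widehat A|A)\ge R_A\}\ge1/3 .$$

Next we consider the remainder. Fix $n\ge2$, $0<\sigma_*\le\tau_*$ and $0\le s_*\le\tau_*$. Let $\mathcal P_d$ be the class of centered distributions on $\mathbb R^d$ satisfying
$$\tau_*/2\le\tau\le\tau_*,\qquad \lambda_{1(W)}\le\sigma_*,\qquad s\le s_* .$$
Put $\rho_*=\sigma_*+s_*^2/(\tau_*/n+s_*)$. Every member of $\mathcal P_d$ has $\rho_W\le2\rho_*$.

**Theorem 5.1.** *For all sufficiently large $d$ and every estimator $\widehat A$, there are a signal of rank at most one and a noise distribution in $\mathcal P_d$ such that*
$$\Pr\{L(\widehat A|A)-L_0\ge\rho_*/20\}\ge1/10 .$$

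Thus, for fixed rank, $\rho_*$ is the exact order of the best dimension-free bound on the excess loss over the ideal filter.

## Appendix A

This appendix contains the lemmas. For a symmetric matrix $N$, define
$$\Phi(N)=\inf\{n^{-1}\operatorname{tr}(Q^{-1})+\|P\|_F^2:\ P=P^T,\ Q\succ0,\ N\preceq P-Q\}.$$
Directly from the definition, $\Phi$ is monotone, $\lambda_{\max}(N)\le\Phi(N)^{1/2}$, and
$$\Phi(N\oplus(-1))\le\Phi(N)+1/n. \tag{A.1}$$
For real $x$, let $Q(x)$ be the unique positive solution of $x=1/(2nQ^2)-Q$, and let $P(x)=1/\{2nQ(x)^2\}$.

**Lemma A.1.** *The pair $P=P(N)$, $Q=Q(N)$ attains the infimum. Moreover:*

*(i) $\Phi(N)+2\operatorname{tr}(P)/n\le\Phi(N+I/n)$.*

*(ii) $(-N)_+\preceq Q\preceq(-N)_++\omega I$.*

*(iii) If $\mu>0$ and $h^T(Q+\mu I)^{-1}h\le1/8$, then*
$$\Phi(N+hh^T)\le\Phi(N)+8h^TPh+\min\{4\|h\|^4,\ \mu^2,\ 2n\mu^3h^TPh\}.$$

*Proof.* We have $N=P-Q$ and $n^{-1}Q^{-2}=2P$. Let $(P',Q')$ be feasible for $N'$. By convexity, its objective value minus that of $(P,Q)$ is at least
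$$2\langle P,(P'-Q')-N\rangle\ge2\langle P,N'-N\rangle .$$
Taking $N'=N$ proves optimality, and taking $N'=N+I/n$ proves (i).

For (ii), note that $Q(x)=P(x)-x$ with $P(x),Q(x)>0$, and that $P(x)<\omega$ whenever $Q(x)>\omega$.

For (iii), write $h=h_1+h_2$, where $h_2$ is the projection of $h$ on the eigenspaces of $Q$ with eigenvalues below $\mu$. Then $h_1^TQ^{-1}h_1\le1/4$ and $\|h_2\|^2\le\mu/4$. Hence $Q-2h_1h_1^T\succ0$, and
$$N+hh^T\preceq(P+2h_2h_2^T)-(Q-2h_1h_1^T).$$
By the Sherman–Morrison formula, the trace term of the objective increases by at most $4h_1^TQ^{-2}h_1/n=8h_1^TPh_1$. The other term increases by $4h_2^TPh_2+4\|h_2\|^4$. Finally, $h_1^TPh_2=0$ and $\|h_2\|^2\le2n\mu^2h_2^TPh_2$. These bounds give (iii). □

In the next two lemmas, $Y$ has at most $r$ rows, $H$ is symmetric with $\|H\|\le6$, and $J=Y^TY+H$. Let $\Pi$ be the spectral projection of $J$ for $(6,\infty)$, and let $F=f(J)$. By Weyl's inequality, $\operatorname{rank}(\Pi)\le r$.

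**Lemma A.2.** *For a vector $y$, put $g=Y^Ty$ and $q=\|y\|^2-g^TFg$. Then*
$$\|(I-\Pi)g\|^2/13\le q\le182\,y^T(YY^T+I)^{-1}y,$$
*and, for every $h$,*
$$|(g+h)^TF(g+h)-g^TFg|\le q/2+3\|\Pi h\|^2 .$$

*Proof.* Let $D=J+7I$. The vector $\beta=D^{-1}g$ minimizes $\|y-Y\beta\|^2+\beta^T(H+7I)\beta$, and the minimum is $q_0=\|y\|^2-g^TD^{-1}g$. Since $I\preceq H+7I\preceq13I$,
$$\|\beta\|^2\le q_0\le13\,y^T(YY^T+I)^{-1}y .$$
Next, $q-q_0=g^T(I-\Pi)D^{-1}g=\beta^T(I-\Pi)D\beta$. On the range of $I-\Pi$ we have $I\preceq D\preceq13I$. Therefore $\|(I-\Pi)g\|^2/13\le q-q_0\le13q_0$, which proves the first claim.

Also $\|Fg\|^2=\|\Pi\beta\|^2\le q$ and $0\preceq F\preceq\Pi$. The second claim follows from $2\sqrt q\,\|\Pi h\|\le q/2+2\|\Pi h\|^2$. □

**Lemma A.3.** *Let $3\le z\le4$ and $\varphi(x)=(z-|x|)_+$. There is a matrix $\Lambda\succeq0$, determined by $J$, $H$ and $z$, such that $\operatorname{tr}(\Lambda)\le Cr$ and, for every $\mu\in2^{\mathbb Z}$,*
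$$\{\varphi(H)+\mu I\}^{-1}\preceq\{\varphi(J)+\mu I/2\}^{-1}+\Lambda/\mu^2 .$$

*Proof.* Let $N_1,N_2$ be symmetric, with norms at most $10$ and $\operatorname{rank}(N_1-N_2)\le2r$. Then
$$|N_1|-|N_2|=\frac2\pi\int_0^\infty x^2\{(N_2^2+x^2I)^{-1}-(N_1^2+x^2I)^{-1}\}\,dx .$$
The integrand has rank at most $4r$ and norm at most $\min(1,100/x^2)$. Hence $|N_1|-|N_2|$ has trace norm at most $Cr$.

The matrix $J'=J-(J-6I)_+$ satisfies $\|J'\|\le6$, $\operatorname{rank}(J'-H)\le2r$ and $\varphi(J')=\varphi(J)$. Since $\varphi(x)=(|x-z|+|x+z|)/2-|x|$, the matrix $D=\varphi(J)-\varphi(H)$ has trace norm at most $Cr$.

Put $D_\mu=(D-\mu I/2)_+$. Then
$$\varphi(H)+\mu I+D_\mu\succeq\varphi(J)+\mu I/2 .$$
The difference $\{\varphi(H)+\mu I\}^{-1}-\{\varphi(H)+\mu I+D_\mu\}^{-1}$ lies between $0$ and $I/\mu$, and its rank is at most that of $D_\mu$. Let $\Pi^{(\mu)}$ be the projection on its range, and put $\Lambda=\sum_{\mu\in2^{\mathbb Z}}\mu\Pi^{(\mu)}$. The matrix inequality follows from $\Pi^{(\mu)}/\mu\preceq\Lambda/\mu^2$. Finally,
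$$\operatorname{tr}(\Lambda)\le\sum_\mu\mu\operatorname{rank}(D_\mu)\le4\operatorname{tr}(D_+)\le Cr .\qquad\square$$

**Lemma A.4.** *Let $M,X$ be random $d\times n$ matrices, and let $O$ be an independent Haar orthogonal matrix. Let $\widehat M$ be a possibly randomized function of $OX$, and let $\Pi_X$ project on the column space of $X$. Conditionally on $(M,X,OX,\widehat M)$, with probability at least $1/2$,*
$$\|\widehat M-OM\|_F^2\ge\|\widehat M-O\Pi_XM\|_F^2+\|(I-\Pi_X)M\|_F^2 .$$

*Proof.* Replacing $O$ by $O(2\Pi_X-I)$ preserves its conditional distribution given $(M,X)$. It fixes $OX$ and $O\Pi_XM$, and changes the sign of $O(I-\Pi_X)M$. The cross term in the expansion of the left side is therefore conditionally symmetric. □

## Appendix B

This appendix proves the results of Sections 2 to 5. Write $\sigma=\lambda_{1(W)}$, and let $M=\sqrt nA=U\Theta^{1/2}V^T$ be a compact singular value decomposition. Put
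$$\zeta_j=U^Tw_j,\qquad Z=UU^TW,\qquad W'=W-Z=[w_1',\dots,w_n'],\qquad \Gamma=X^TX .$$
Then $\Gamma=G+W'^TW'$, $E\|\zeta_j\|^2\le r\sigma$, and $E(w_i'^Tw_j')^2\le\sigma\tau$ for $i\ne j$.

*Proof of Proposition 2.1.* For deterministic $B$,
$$E\|XB-M\|_F^2=\|M(B-I)\|_F^2+\tau\|B\|_F^2 .$$
The minimum is $nR_A$ and is attained at $B_0$. Furthermore,
$$n(L_0-R_A)=2\langle W,M(B_0-I)B_0\rangle+\langle W^TW-\tau I,B_0^2\rangle .$$
The two terms have second moments at most $4\sigma nR_A$ and $(ns^2+2\sigma\tau)\|B_0^2\|_F^2$. Since $\|B_0^2\|_F^2\le\operatorname{tr}(B_0)=R_A/\psi$, we get
$$E(L_0-R_A)^2\le CR_A(\sigma+s^2/\psi)/n .$$
This suffices when $s\le\psi$. When $s>\psi$, use $E|L_0-R_A|\le2r\psi\le4r\rho_W$. □

*Proof of Proposition 3.1.* Let $n_a$ be the number of times that Hadamard column $a$ is drawn. The eigenvalues of $WW^T$ are $dn_1,\dots,dn_d$. The number of $a$ with $n_a\ge k+2$ has mean of order $d(n/d)^{k+2}\asymp d^{1/2}$. Its variance is at most its mean, because $n_b$ is stochastically decreasing in $n_a$ for $b\ne a$. By interlacing, the number $N$ of eigenvalues of $\Gamma$ that are at least $(k+2)d$ tends to infinity in probability.

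Write $u=u_{1(A)}$ and $v=v_{1(A)}$. The vector
$$\{\Gamma-(k+1)dI\}v=M^TWv+W^TMv+(W^TW-dI)v$$
has expected squared norm $O(nd)$. Hence $\sum_{i\le N}(\hat v_i^Tv)^2=O_p(n/d)=o_p(1)$.

Under either assumption on the coefficients, $\max_{i>N}|c_i|\le\|c\|/\sqrt N$ with probability tending to one. Since $\sum_i|\hat u_i^Tu|\,|\hat v_i^Tv|\le1$, we obtain $|\langle\widehat A,A\rangle|\le\lambda_{1(A)}^{1/2}\|c\|\,o_p(1)$. Substituting this into $L(\widehat A|A)=\lambda_{1(A)}-2\langle\widehat A,A\rangle+\|c\|^2$ and minimizing over $\|c\|$ proves the claim. □

*Proof of Theorem 4.1.* By scaling, take $\Delta=1$ and write $\epsilon=\epsilon(1)$. We may assume that $r^2\epsilon$ is below a small absolute constant, since otherwise there is nothing to prove.

The permuted noise columns are i.i.d. and independent of the permutation. Let $\mathcal F_j$ be generated by the permutation and $w_1,\dots,w_j$, and let $S_j$ be the retained set after step $j$. Put
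$$m_j=\sqrt nU^Ta_j,\qquad y_j=m_j+\zeta_j,\qquad Y=[y_1,\dots,y_n],\qquad H=W'^TW'-\hat\tau I .$$
Then $G=Y^TY$ and $K=G+H$. A subscript $S$ on $Y$ or $W'$ selects columns. By the definition of $\epsilon$,
$$\sigma(\tau+1)\le\epsilon/n,\qquad E\min(1,\eta_j^2)\le\epsilon/n. \tag{B.1}$$

**Step 1: The initial columns.** Let $\mathcal E_{r+1}$ be the event that
$$\|W_{S_{r+1}}'^TW'_{S_{r+1}}-\tau I\|\le\omega/4\qquad\text{and}\qquad\sum_{i\le r+1}\|\zeta_i\|^2\le1/2 .$$
The diagonal entries of the displayed matrix are $\eta_i-\|\zeta_i\|^2$. Its off-diagonal part has expected squared Frobenius norm at most $2r^2\sigma\tau$. Since $n\omega^2\ge1$, Markov's inequality and (B.1) give $\Pr(\mathcal E_{r+1}^c)\le Cr^2\epsilon$.

The corresponding block of $G$ is positive semidefinite and singular. Hence $|\hat\tau-\tau|\le\omega/4$ on $\mathcal E_{r+1}$, by Weyl's inequality.

**Step 2: A recursion for the potential.** We define decreasing events $\mathcal E_j\in\mathcal F_j$ on which $\|H_{S_jS_j}\|\le6$. Suppose that $\mathcal E_{j-1}$ holds. Write $S=S_{j-1}$, $\Pi=\Pi_S$, $h=H_{Sj}$, $g=Y_S^Ty_j$ and $\varphi(x)=(z_j-|x|)_+$. Let $q$ and $\Lambda$ be given by Lemmas A.2 and A.3 for $Y_S$, $H_{SS}$, $y_j$ and $z_j$. Put
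$$N_j^\pm=\pm H_{SS}-z_jI,\qquad P_j^\pm=P(N_j^\pm),$$
$$\nu=|\eta_j|+\|\zeta_j\|^2+3\|\Pi h\|^2,\qquad b^2=h^T\Lambda h .$$
Since $K_{Sj}=g+h$ and $H_{jj}=\eta_j-\|\zeta_j\|^2+\tau-\hat\tau$, Lemma A.2 gives
$$|\hat q-q|\le q/2+\nu+\omega/4. \tag{B.2}$$
For a sufficiently large absolute constant $C_1\ge4$, define
$$\chi_j=C_1\{h^T(P_j^++P_j^-)h+\min(\|h\|^2,q)^2+\nu^2+b^2+\|\zeta_j\|^2\},$$
and let $\mathcal E_j=\mathcal E_{j-1}\cap\{\sum_{i=r+2}^j\chi_i\le1\}$. On $\mathcal E_j$ we have $\sum_{i\le j}\|\zeta_i\|^2\le1$.

We claim that on $\mathcal E_j$, for both signs,
$$\Phi(\pm H_{S_jS_j}-z_jI)+\frac2n\sum_{i=r+2}^j\operatorname{tr}(P_i^\pm)\le\frac jn+\sum_{i=r+2}^j\chi_i\le2. \tag{B.3}$$
This implies $\|H_{S_jS_j}\|\le4+\sqrt2<6$, so the construction can continue.

For $j=r+1$, (B.3) follows by taking $P=0$ and $Q=I$ in the definition of $\Phi$. If column $j>r+1$ is rejected, the induction step is Lemma A.1(i).

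Suppose it is accepted. On $\mathcal E_j$ we have $\nu\le1/2$, so $|H_{jj}|\le1$. Using $2|x^Th|\,|x'|\le(x^Th)^2+x'^2$ and $z_j\ge3$, we obtain
$$\pm H_{S_jS_j}-z_jI\preceq(N_j^\pm+hh^T)\oplus(-1). \tag{B.4}$$
Let $\mu$ be the smallest element of $2^{\mathbb Z}$ with $\mu\ge10^5(q+\nu+b+\omega)$. By (B.2), $a\le\mu/2$. By Lemma A.2,
$$\|h-k_\circ\|^2=\|\Pi h\|^2+\|(I-\Pi)g\|^2\le13\cdot10^{-5}\mu .$$
Hence (4.1) and the triangle inequality give $h^T\{\varphi(K_{SS})+\mu I/2\}^{-1}h\le(0.27)^2$. Since $Q(N_j^\pm)\succeq\varphi(H_{SS})$ by Lemma A.1(ii), Lemma A.3 yields
$$h^T\{Q(N_j^\pm)+\mu I\}^{-1}h\le(0.27)^2+b^2/\mu^2\le1/8 .$$
So Lemma A.1(iii) applies. If $q+\nu+b\le\omega$, then $n\mu^3\le C$ and we use the third term of the minimum. Otherwise $\mu\le C(q+\nu+b)$ and we use the first two. In both cases,
$$\Phi(N_j^\pm+hh^T)\le\Phi(N_j^\pm)+\chi_j .$$
Together with (B.4), (A.1) and Lemma A.1(i), this proves (B.3).

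On $\mathcal E_{j-1}$, (B.3) for $j-1$ and Lemma A.1(i) also give $\sum_{i=r+2}^j\operatorname{tr}(P_i^\pm)\le n$. Therefore, for every realization,
$$\sum_{j=r+2}^n1_{\mathcal E_{j-1}}\operatorname{tr}(P_j^++P_j^-)\le2n. \tag{B.5}$$

**Step 3: Rejection is unlikely.** On $\mathcal E_{j-1}$,
$$E(hh^T|\mathcal F_{j-1})\preceq\sigma W_S'^TW_S'\preceq\sigma(\tau+7)I\preceq(7\epsilon/n)I. \tag{B.6}$$
If $\nu\le\omega/2$, then (B.2) gives $a\ge1000q$, so $\|(I-\Pi)g\|^2/a<1/64$. Since $a\ge\omega$ and $\Pi$ commutes with $K_{SS}$, rejection implies
$$\nu>\omega/2\qquad\text{or}\qquad h^T\{\varphi(K_{SS})+\omega I\}^{-1}h>1/64 .$$
Now
$$\frac1{\varphi(x)+\omega}\le\frac1{(z_j-x)_++\omega}+\frac1{(z_j+x)_++\omega}.$$
Each summand is monotone with values in $[0,1/\omega]$. By interlacing, its traces at $K_{SS}$ and $H_{SS}$ differ by at most $r/\omega$. By Lemma A.1 and (B.3), its trace at $H_{SS}$ is at most $n\Phi(N_j^\pm)\le2n$. Thus
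$$\operatorname{tr}\{\varphi(K_{SS})+\omega I\}^{-1}\le4n+2r/\omega\le6rn .$$
Markov's inequality, (B.1), (B.6) and $n\omega^2\ge1$ now give, on $\mathcal E_{j-1}$,
$$\Pr(j\text{ is rejected}\,|\mathcal F_{j-1})\le Cr\epsilon\le1/2. \tag{B.7}$$

**Step 4: The leverage of a new column.** Define the $\mathcal F_{j-1}$-measurable variable
$$\ell_j=m_j^T\Big(I+\sum_{i\in S_{j-1}}m_im_i^T\Big)^{-1}m_j .$$
We show that
$$E\{1_{\mathcal E_{j-1}}\min(1,\ell_j)\}\le4r/j. \tag{B.8}$$
Let $\iota_i=0$ if $i>r+1$, $\mathcal E_{i-1}$ holds and column $i$ is rejected. Let $\iota_i=1$ otherwise. By (B.7), $p_i=E(\iota_i|\mathcal F_{i-1})\ge1/2$. With independent uniform variables $\upsilon_i$ on $[0,1]$, put $\beta_i=\iota_i1\{\upsilon_i\le1/(2p_i)\}$. Each $\beta_i$ has conditional mean $1/2$ given the past and the permutation. Hence the $\beta_i$ are i.i.d. Bernoulli variables, independent of the permutation.

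Put
$$\mathcal I=\{i<j:\beta_i=1\},\qquad \ell'=m_j^T\Big(I+\sum_{i\in\mathcal I}m_im_i^T\Big)^{-1}m_j .$$
On $\mathcal E_{j-1}$ we have $\mathcal I\subset S_{j-1}$, so $\ell_j\le\ell'$.

We now use an exchangeability argument as in Cohen et al. [4]. Given the $\beta_i$, the variables
$$m_l^T\Big(I+\sum_{i\in\mathcal I\cup\{j\}}m_im_i^T\Big)^{-1}m_l,\qquad l\in\mathcal I\cup\{j\},$$
have the same distribution, and their sum is at most $r$. The one with $l=j$ equals $\ell'/(1+\ell')\ge\min(1,\ell')/2$. Since $E\{1/(|\mathcal I|+1)\}\le2/j$, (B.8) follows.

**Step 5: The event $\mathcal E_n$ is likely.** On $\mathcal E_{j-1}$,
$$I+\sum_{i\in S}m_im_i^T\preceq3(I+Y_SY_S^T).$$
Lemma A.2 therefore gives $q\le C(\ell_j+\|\zeta_j\|^2)$, and so
$$\min(1,\chi_j)\le C\{h^T(P_j^++P_j^-+\Pi+\Lambda)h+\min(1,\ell_j)\|h\|^2+\min(1,\eta_j^2)+\|\zeta_j\|^2\}.$$
The matrices on the right are $\mathcal F_{j-1}$-measurable. By (B.1) and (B.6), the conditional expectation is at most
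$$(C\epsilon/n)\{\operatorname{tr}(P_j^++P_j^-)+r+j\min(1,\ell_j)\}.$$
On $\mathcal E_{r+1}\setminus\mathcal E_n$ we have $\sum_j1_{\mathcal E_{j-1}}\min(1,\chi_j)\ge1$. By (B.5) and (B.8), this sum has expectation at most $Cr\epsilon$. With Step 1, $\Pr(\mathcal E_n^c)\le Cr^2\epsilon$.

**Step 6: Extension to the rejected columns.** From now on, $S=S_n$ and $\Pi=\Pi_S$. We claim that, outside an event of probability $Cr^2\epsilon$, $\mathcal E_n$ holds together with
$$\sum_{j\notin S}\|V_{j\cdot}\|^2\le1/2\qquad\text{and}\qquad\sum_{j\notin S}\|\Pi H_{Sj}\|^2\le1. \tag{B.9}$$
The first inequality follows from (B.7), $\|V\|_F^2\le r$ and Markov's inequality.

For the second, let $S^{(j)}$ be the final set when column $j>r+1$ is rejected by force. This run does not involve $w_j$, and $S^{(j)}=S$ whenever $j\notin S$. Condition on the permutation and the other columns. On the event that $\|H_{S^{(j)}S^{(j)}}\|\le6$ and $\hat\tau\le\tau+1$, the calculation in (B.6) bounds the conditional expectation of $\|\Pi_{S^{(j)}}H_{S^{(j)}j}\|^2$ by $7r\epsilon/n$. Hence
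$$E\Big(1_{\mathcal E_n}\sum_{j\notin S}\|\Pi H_{Sj}\|^2\Big)\le7r\epsilon,$$
which proves the claim.

On $\mathcal E_n$ and (B.9), we have $\|\Pi H_{S\cdot}\|^2\le37$ and
$$YY^T\preceq2\sum_{i=1}^nm_im_i^T+2I\preceq4\sum_{i\in S}m_im_i^T+2I\preceq10(Y_SY_S^T+I).$$
For a unit vector $x\in\mathbb R^n$, apply Lemma A.2 to $Y_S$ and $H_{SS}$, with $y=Yx$ and $h=H_{S\cdot}x$. Then $q\le1820$, and
$$|x^T(G-\widehat G_1)x|\le3q/2+3\cdot37<3000 .$$
Finally, $\operatorname{rank}(\widehat G_1)\le\operatorname{rank}(\Pi)\le r$. □

*Proof of Theorem 4.2.* Rounding up, it suffices to prove the first assertion for $\Delta=\Delta_0\in2^{\mathbb Z}$. Put
$$e=\sqrt r\,\Delta_0/(\tau+\Delta_0)^{1/2},\qquad H_0=W'^TW'-\tau I,\qquad \Xi=M-XB_0 .$$
Thus $nL_0=\|\Xi\|_F^2$.

We work on the event where the conclusion of Theorem 4.1 holds for every $\Delta\in2^{\mathbb Z}$ with $\Delta\ge\Delta_0$, and where
$$\|Z\|_F\le e,\qquad\|H_0V\|_F\le\sqrt r\,\Delta_0. \tag{B.10}$$
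This event has probability at least $1-Cr^2\epsilon(\Delta_0)$. Indeed, the failure probabilities in Theorem 4.1 sum geometrically, and $E\|Z\|_F^2\le rn\sigma$. The off-diagonal part $H_1$ of $H_0$ satisfies $E\|H_1V\|_F^2\le rn\sigma\tau$. The diagonal entries $\eta_j-\|\zeta_j\|^2$ are all at most $\Delta_0/2$ in absolute value, except with probability $Cr\epsilon(\Delta_0)$.

**Step 1: The residual of the ideal filter.** Since $M^TM(I-B_0)=\tau B_0$ and $U^TW'=0$,
$$X^T\Xi=D_0-X^TZB_0,\qquad\text{where}\quad D_0=Z^TM(I-B_0)-H_0B_0. \tag{B.11}$$
As $\|M(I-B_0)\|\le\sqrt\tau/2$, (B.10) gives $\|D_0\|_F\le2\sqrt r\Delta_0$.

We deduce that, for every $n\times n$ matrix $D$,
$$|\langle\Xi,XD\rangle|\le Ce\|D\|_X. \tag{B.12}$$
If $\tau\ge\Delta_0$, this follows from (B.11) and $\hat\tau\ge3\tau/4$. If $\tau<\Delta_0$, then $\|W'V\|_F^2\le r\tau+\sqrt r\|H_0V\|_F\le2r\Delta_0$. Hence
$$\|\Xi\|_F\le\sqrt{r\tau}/2+\|Z\|_F+\|W'V\|_F\le Ce, \tag{B.13}$$
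and (B.12) follows from the Cauchy–Schwarz inequality.

**Step 2: The filter at a fixed scale.** Let $\Delta\in2^{\mathbb Z}$ with $\Delta\ge\Delta_0$, and let $t=\hat\tau+\Delta$. Then $3\Delta/4\le t-\tau\le5\Delta/4$. Put $\phi(x)=tx/(x+t)$. Since $G-\Gamma B_0=X^T(\Xi+Z)$,
$$(\Gamma+tI)(\widehat B_\Delta-B_0)=(\widehat G_\Delta-G)+D_0+X^TZ(I-B_0)+\{\phi(\widehat G_\Delta)-tB_0\}. \tag{B.14}$$
For positive semidefinite $G_1,G_2$,
$$\phi(G_1)-\phi(G_2)=t^2(G_1+tI)^{-1}(G_1-G_2)(G_2+tI)^{-1}.$$
This identity gives
$$\|\phi(\widehat G_\Delta)-\phi(G)\|_F\le\|\widehat G_\Delta-G\|_F\le3000\sqrt{2r}\,\Delta .$$
With $G=(M+Z)^T(M+Z)$ and $G-M^TM=(M+Z)^TZ+Z^TM$, it also gives
$$\|\phi(G)-\phi(M^TM)\|_F\le\sqrt t\,\|Z\|_F .$$
Comparing eigenvalues, $\|\phi(M^TM)-tB_0\|_F\le\sqrt r(t-\tau)$.

Multiply (B.14) by $(\Gamma+tI)^{-1/2}$, and use $\|(\Gamma+tI)^{-1/2}X^T\|\le1$ and $e^2\le5r\Delta^2/(4t)$. We obtain
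$$\|\widehat B_\Delta-B_0\|_X\le8490\sqrt r\,\Delta/\sqrt t+2e\le9000\sqrt r\,\Delta/(\hat\tau+\Delta)^{1/2}. \tag{B.15}$$

**Step 3: The selected scale.** By (B.15), (4.3) fails for every $\Delta\ge2\Delta_0$. Thus $\hat\Delta\le\Delta_0$. The right side of (4.3) decreases by a factor of at least $\sqrt2$ when $\Delta$ is halved. Summing successive differences gives
$$\|\widehat B_\Delta-B_0\|_X\le Ce\qquad\text{for all }\Delta\in2^{\mathbb Z}\cap[\hat\Delta,\Delta_0].$$
For such $\Delta$, put $D=\widehat B_\Delta-B_0$. By (B.12),
$$\big|\|X\widehat B_\Delta-M\|_F^2-nL_0\big|=\big|\|XD\|_F^2-2\langle\Xi,XD\rangle\big|\le Ce^2. \tag{B.16}$$
This proves the first inequality in (4.4), after passing to the limit if $\hat\Delta=0$.

**Step 4: Comparison with singular value shrinkers.** It remains to show that $nL_{SV}\ge nL_0-Ce^2$. By (B.13), we may assume $\tau\ge\Delta_0$.

Let $\Pi_0$ be the spectral projection of $\Gamma$ for $[0,\tau/2)$. If $\Gamma v=xv$ with $x<\tau/2$, then
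$$\{\Theta+(\tau-x)I\}V^Tv=-\Theta^{1/2}U^TZv-V^TZ^T(M+Z)v-V^TH_0v .$$
Here $\Theta+(\tau-x)I\succeq(\Theta+\tau I)/2$, and $\|(M+Z)\Pi_0\|\le\|X\Pi_0\|\le\sqrt\tau$. Summing squares over an orthonormal eigenbasis of the range of $\Pi_0$, we get
$$\|(\Theta+\tau I)^{1/2}V^T\Pi_0\|_F\le4\|Z\|_F+2\|H_0V\|_F/\sqrt\tau\le Ce .$$
In particular,
$$\|M\Pi_0\|_F^2+\tau\|\Pi_0B_0\|_F^2\le Ce^2. \tag{B.17}$$

Let $N=\sum_ic_i\hat u_i\hat v_i^T$ be arbitrary. We can write $N(I-\Pi_0)=XB$ with $\Pi_0B=0$. Since $XB$ and $N\Pi_0$ are orthogonal,
$$\|N-M\|_F^2\ge\|XB-M\|_F^2-\|M\Pi_0\|_F^2 .$$
For $D=B-B_0$ we have $\Pi_0D=-\Pi_0B_0$ and $\tau\|(I-\Pi_0)D\|_F^2\le2\|XD\|_F^2$. By (B.17), $\|D\|_X\le C(\|XD\|_F+e)$. Then (B.12) gives
$$\|XB-M\|_F^2-nL_0\ge\|XD\|_F^2-Ce(\|XD\|_F+e)\ge-Ce^2 .$$
With (B.17), this proves the second inequality in (4.4).

**Step 5: Finite $s$.** Write $\Delta=nx$ and $u=x^2/(\psi+x)$, so that $\varepsilon=Cru$. If $u\ge\rho_W$, then $x\ge s$ and
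$$\epsilon(\Delta)\le\sigma/u+s^2/x^2\le\rho_W/u .$$
Choosing $x$ so that $u=Cr^2\rho_W/\alpha$ proves the last assertion.

Finally, we verify Remark 4.2. We may assume $\epsilon(\Delta_0)\le1$. Then $\Delta_0^2\ge\sigma\tau\ge\tau^2/d$, so $\hat\tau/(2\sqrt d)\le\Delta_0$. The stopped search therefore returns a scale covered by (B.16). □

*Proof of Corollary 4.1.* Theorem 4.2 and Proposition 2.1 give (1.2). Under (2.1) and (C-i), $\rho_W\le\sigma+s=o(\lambda_{r(A)})$. Hence $(R_A\rho_W)^{1/2}=o(R_A+\lambda_{r(A)})$, and both claims follow from (1.2) and (4.4). □

In the remaining proofs, $\mathbf e_i$ denotes a standard basis vector. Let $\xi_1,\dots,\xi_n$ be independent and uniform on $\{\pm\mathbf e_i:r<i\le d\}$. Let $\mathcal D$ be the event that they are mutually orthogonal, so that $\Pr(\mathcal D)\to1$ as $d\to\infty$.

We rotate both signal and noise by a Haar matrix $O$, and write $\widehat M=\sqrt n\widehat A$ for the estimate computed from $OX$. The loss $L_0$ does not depend on $O$. A lower bound on a probability averaged over $O$ and a random signal holds for some fixed rotation and signal.

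*Proof of Proposition 5.1.* Choose $A$ with the prescribed singular values and with columns in the span of $\mathbf e_1,\dots,\mathbf e_r$. Let $w_j=\sqrt\tau\,\xi_j$. Then $s=0$ and $\sigma=\tau/(d-r)$.

On $\mathcal D$, $X^TX=M^TM+\tau I$ and $X^TM=M^TM$. Therefore
$$\Pi_XM=XB_0,\qquad\|(I-\Pi_X)M\|_F^2=nL_0=nR_A. \tag{B.18}$$
By Lemma A.4, the loss is at least $R_A$ with probability at least $\Pr(\mathcal D)/2$. □

*Proof of Theorem 5.1.* Take $r=1$, and put $\tau_0=\tau_*/2$ and $\varrho=s_*^2/(\tau_*/n+s_*)$. Since $\max(\sigma_*,\varrho)\ge\rho_*/2$, it suffices to obtain excess losses $\sigma_*/10$ and $\varrho/10$ separately. All noise distributions below belong to $\mathcal P_d$ for large $d$.

*The term $\sigma_*$.* Let $\theta\in\{\pm1\}^n$ be uniform, and put
$$p=x(1,1,0,\dots,0)^T,\qquad p'=p+(\sigma_*/2)^{1/2}\theta .$$
The following two models produce the same matrix $X$:
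$$M_0=\mathbf e_1p^T,\quad w_j=\sqrt{\tau_0}\,\xi_j+(\sigma_*/2)^{1/2}\theta_j\mathbf e_1;\qquad\quad M_1=\mathbf e_1p'^T,\quad w_j=\sqrt{\tau_0}\,\xi_j .$$
Work on $\mathcal D\cap\{\theta_1=-\theta_2\}$. There $\|(I-\Pi_X)\mathbf e_1\|^2=\tau_0/(\|p'\|^2+\tau_0)$. As $x\to\infty$, uniformly in $d$ and $\theta$,
$$\|\Pi_X(M_0-M_1)\|_F^2\to n\sigma_*/2 .$$
In model 0, both $nL_0$ and $\|(I-\Pi_X)M_0\|_F^2$ tend to $\tau_0$. In model 1, (B.18) applies.

Hence, for large $x$, both models satisfy
$$nL_0\le\|(I-\Pi_X)M_l\|_F^2+n\sigma_*/90,$$
and at least one $l\in\{0,1\}$ satisfies $\|\widehat M-O\Pi_XM_l\|_F^2\ge n\sigma_*/9$. For some fixed $l$, these inequalities hold together with probability at least $\Pr(\mathcal D)/4$. By Lemma A.4, the excess loss in that model is at least $\sigma_*/10$ with probability at least $\Pr(\mathcal D)/8$.

*The term $\varrho$.* Put $x=ns_*/2$. Let $\beta_1,\dots,\beta_n$ be independent Bernoulli variables with mean $1/n$, and let $j_0$ be uniform on $\{1,\dots,n\}$. Consider
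$$M_0=0,\quad w_j=(\tau_0+x\beta_j)^{1/2}\xi_j;\qquad\quad M_1=\sqrt x\,\mathbf e_1\mathbf e_{j_0}^T,\quad w_j=\sqrt{\tau_0}\,\xi_j .$$
Condition model 0 on $\mathcal D\cap\{\sum_j\beta_j=1\}$, which has probability at least $\Pr(\mathcal D)/3$. Condition model 1 on $\mathcal D$. The two conditional distributions of $X^TX$ agree, and hence so do those of $OX$.

In model 0, $L_0=0$. In model 1, (B.18) holds and
$$\|\Pi_XM_1\|_F^2=x^2/(x+\tau_0)=n\varrho/2 .$$
Suppose that $\|\widehat M\|_F^2\ge n\varrho/8$ has probability at least $1/2$ under the common conditional distribution. Then model 0 has excess loss at least $\varrho/8$ with probability at least $\Pr(\mathcal D)/6$.

Otherwise, $\|\widehat M-O\Pi_XM_1\|_F^2\ge n\varrho/8$ has conditional probability at least $1/2$ in model 1. Lemma A.4 then gives excess loss at least $\varrho/8$ with probability at least $\Pr(\mathcal D)/4$.

All these probabilities exceed $1/10$ for large $d$. □
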